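\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
{\theorembodyfont{\rmfamily}\newtheorem{example}[definition]{Example:}}
\newenvironment{proof}{{\bf Proof:}}{\qquad\hspace*{\fill}$\Box$}

\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fs}{\mathfrak{s}}
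\newcommand{\fsl}{\mathfrak{sl}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tSL}{\widetilde{\mathrm{SL}}(2,\R)}

\begin{document}

\title{A dichotomy for the topology of control sets of linear control systems on Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that on certain Lie groups the topology of a control set can be prescribed. For instance, for every connected open set $V\subset\R^{k-1}$, some linear control system on $\tSL^k$ satisfies the Lie algebra rank condition and has a control set with interior diffeomorphic to $V\times\R^{2k+1}$. We also determine which groups behave in this way. Let $G$ be a connected Lie group with radical $R$. If a minimal parabolic subgroup of $G/R$ has infinitely many components, then every connected open subset of a Euclidean space occurs on a power of $G$, up to a Lie group factor. If it has finitely many then, under the rank condition, every nonempty interior of a control set on a power of $G$ is diffeomorphic to a Lie group. Among connected simple groups, interiors that are not diffeomorphic to a Lie group occur exactly on the Hermitian groups of tube type with real rank at least two and infinite center.
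\end{abstract}

{\small {\bf Keywords:} Linear control systems, control sets, flag manifolds, Hermitian Lie groups}

{\small {\bf Mathematics Subject Classification (2020): 22E15, 93B05, 93C05}}

\section{Introduction}

The interior of a control set is a maximal open region in which any two states can be joined. Under the Kalman rank condition, a linear system on $\R^n$ with a compact convex control range has only one such region, and it is convex \cite[Chapter 3]{CK}. Linear control systems on Lie groups and their homogeneous spaces model a much larger class of control-affine systems \cite{Jo}, and it is natural to ask which shapes their control sets can have.

On groups, the known results suggest that there is little freedom. Da Silva and Rojas \cite[Theorem 3.2]{DR} proved that a regular system on a nilpotent group has exactly one control set with a nonempty interior under the Lie algebra rank condition. Solvable groups are treated in \cite{DS2}. Openness, closedness and boundedness of control sets are studied in \cite{ADZ}, and semisimple groups in \cite{ADJZ}. Under a finite semisimple center hypothesis, Ayala and Da Silva \cite{AD}, and recently Da Silva \cite{DS3}, showed that open reachable sets are unions of cosets of a large subgroup. In the related setting of Lie semigroups with interior points in semisimple groups with finite center, San Martin and Santana \cite{SS} proved that the homotopy type is always that of a compact subgroup.

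Here we show that this rigidity can fail completely, and we find the condition on the group that decides it. Call a connected Lie group $G$ with radical $R$ {\it flag finite} if a minimal parabolic subgroup of $G/R$ has finitely many components, and {\it flag infinite} otherwise. For linear control systems satisfying the rank condition we prove the following.
\begin{itemize}
\item If $G$ is flag infinite, then for every connected open set $V\subset\R^{k-1}$ some system on $G^k$ has a control set whose interior is diffeomorphic to the product of $V$ and a connected Lie group. The drift is nilpotent and the system is fully actuated. Only the compact convex control range depends on $V$.
\item If $G$ is flag finite, then every nonempty interior of a control set, of any system on $G^k$, is diffeomorphic to the product of a closed connected subgroup and a Euclidean space.
\end{itemize}
In particular, every countable group is the fundamental group of the interior of a control set on $\tSL^6$, a group diffeomorphic to $\R^{18}$. The dividing line is not the finite center hypothesis of \cite{AD, DS3}: the universal cover of $\mathrm{SU}(p,q)$ is flag finite exactly when $p\neq q$. We also show that flag finiteness is necessary and sufficient for the spectral controllability criterion of those papers to hold for all systems on $G$.

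Section 2 contains the background and a lemma on the right translations that preserve a reachable set. In Section 3 we first treat flag infinite groups. A covering of one of their flag manifolds carries a function that is monotone along a family of nilpotent vector fields. We bend its level sets into hypersurfaces that trajectories cross in only one direction, and the regions between them turn out to be the interiors of the control sets. We then treat flag finite groups, where we enlarge a control set, without changing its diffeomorphism type, until it becomes a bundle over a product of two cells. In Section 4 we list all the interiors that occur for our nilpotent drift on two families of groups.

\subsection*{Notations}

Throughout, $G$ is a connected Lie group with Lie algebra $\fg$, radical $R$ and nilradical $N$. Their Lie algebras are $\fr$ and $\fn$. We write $\pi:G\to\bar G:=G/R$ for the projection, and we identify the Lie algebra $\fs$ of $\bar G$ with a Levi subalgebra of $\fg$. For $Y\in\fg$, the right- and left-invariant vector fields are written $g\mapsto Yg$ and $g\mapsto gY$. The symbol $\cong$ means diffeomorphic, and connected sets are nonempty. For the structure theory of Lie groups we refer to \cite{Kn}.

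\section{Background}

\subsection{Linear vector fields}

A vector field $\XC$ on $G$ is {\bf linear} if its flow $\{\varphi_t\}_{t\in\R}$ consists of automorphisms. Its derivation $\DC$ is defined by $(d\varphi_t)_e=\rme^{t\DC}$. Write $\fg=\fg^-\oplus\fg^0\oplus\fg^+$ according to the sign of the real parts of the eigenvalues of $\DC$, and let $G^-,G^0,G^+$ be the corresponding connected subgroups. The same superscripts are used for $R$, $N$ and $\bar G$.

The groups $G^\pm$ are simply connected and nilpotent, and $N=N^-N^0N^+=N^+N^0N^-$ (see \cite[Proposition 2.9]{DS1}). Since $\DC\fr\subset\fn$, we also have $R=NR^0$.

A {\bf triple} $(X,H,X')$ in $\fg$ satisfies $[H,X]=2X$, $[H,X']=-2X'$ and $[X,X']=H$. For $tc>-1$ we have
\begin{equation}\label{sl2}
\exp(tX)\exp(cX')=\exp\Big(\frac{cX'}{1+tc}\Big)\exp\big(\log(1+tc)H\big)\exp\Big(\frac{tX}{1+tc}\Big).
\end{equation}
This is a matrix identity in $\mathrm{SL}(2,\R)$. It lifts to $\tSL$ by continuity, and so it holds in $G$.

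\subsection{Linear control systems}

A {\bf linear control system (LCS)} on $G$ is a family of equations
\begin{equation*}
\dot g=\XC(g)+\sum_{j=1}^m u_j(t)Y^jg,\tag{$\Sigma_G$}
\end{equation*}
where $\XC$ is linear and $Y^j\in\fg$. The controls are piecewise constant, with values in a compact convex set $\Omega\subset\R^m$ such that $0\in\inner\Omega$. The {\bf Lie algebra rank condition (LARC)} asks that no proper $\DC$-invariant subalgebra contain all the $Y^j$.

A {\bf control set} is a set $D$ that is maximal with two properties: from each of its points some trajectory stays in $D$, and the reachable set of each of its points contains $D$ in its closure. We use three standard facts \cite[Chapter 3]{CK}. Distinct control sets are disjoint. A set of mutually reachable points lies in a control set. Under the LARC, any two points of $\inner D$ are mutually reachable.

Let $\hG=G\rtimes_\varphi\R$, put $a_t=(e,t)$ and let $A=\{a_t\}_{t\in\R}$. The group $\hG$ acts on $G$ by $(g,t)\cdot y=g\varphi_t(y)$, and $A$ is the stabilizer of $e$. The transition maps of $\Sigma_G$ form a semigroup $S_\Sigma\subset\hG$ generated by one-parameter semigroups. Under the LARC, $\inner S_\Sigma$ is a dense two-sided ideal of $S_\Sigma$ \cite{Ju}.

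For the rest of this subsection, assume the LARC and fix a control set $D$ and a point $x\in\inner D$. Define
$$S:=x^{-1}(\inner S_\Sigma)x,\qquad O^\pm:=S^{\pm1}A,\qquad T^\pm:=\{g\in\hG;\ O^\pm g\subset O^\pm\}.$$

\begin{proposition}\label{setup}
We have $a_t\in S$ for all large $t$, so that $O^\pm$ are open neighborhoods of $A$. Moreover, $\inner D$ is connected and
$$\inner D=x\,(O^+\cap O^-\cap G).$$
\end{proposition}

\begin{proof}
Put $S_0=\inner S_\Sigma$. If $y\in\inner D$, then $S_0\cdot y$ meets $\inner D$, because $e\in\cl S_0$. Exact controllability and the ideal property give $\inner D\subset S_0\cdot y$. Hence $\inner D\subset S_0\cdot x\cap S_0^{-1}\cdot x$. The right-hand side is open and its points are mutually reachable, so equality holds. This is the stated formula. A trajectory between two points of this set stays in it, which gives connectedness.

Finally, $x\in S_0\cdot x$ means that $a_t\in S$ for some $t>0$, and a nonempty open subsemigroup of $(0,\infty)$ contains a half-line.
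\end{proof}

Replacing $(S,a_t)$ by $(S^{-1},a_{-t})$ turns each statement below about $O^+$ into one about $O^-$.

\begin{lemma}\label{closure}
Let $O$ be a subset of a homogeneous space of $\hG$ with $SO\subset O$. Then $S\cl(O)\subset O$. If the space is $\hG$ itself, then $O^+y\subset O$ if and only if $a_{-t}y\in\cl O$ for all large $t$, and the set of such $y$ is closed.
\end{lemma}

\begin{proof}
If $s\in S$ and $y\in\cl O$, the neighborhood $S^{-1}sy$ of $y$ meets $O$, so $sy\in SO\subset O$. Suppose that $a_{-t}y\in\cl O$ for large $t$. Then $a_ry=a_{r+t}a_{-t}y\in O$ for every $r\in\R$, and hence $SAy\subset O$. The converse follows from $A\subset O^+$. The set of such $y$ is therefore $\{y;\ Ay\subset\cl O\}$, which is closed.
\end{proof}

The next lemma is a variant of arguments in \cite{DS1, AD, DS3}. It needs no hypothesis on the center.

\begin{lemma}\label{absorb}
Let $\fb\subset\fg^0\oplus\fg^+$ be a $\DC$-invariant subalgebra such that $\{\rme^{t\DC}\}_{t\in\R}$ is bounded on the quotient of $\fb$ by its radical. Then the connected subgroup with Lie algebra $\fb$ is contained in $T^+$.
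\end{lemma}

\begin{proof}
Refine the derived series of the radical of $\fb$ so that $\DC$ is irreducible on each quotient, and add $\fb$ at the top. We get $\DC$-invariant subalgebras $0=\fb_0\subset\dots\subset\fb_r=\fb$, each an ideal in the next, with $\{\rme^{-t\DC}\}_{t\geq0}$ bounded on each $\fb_{i+1}/\fb_i$. Let $B_i$ be their connected subgroups.

Assume that $B_i\subset T^+$ and take a small $Y\in\fb_{i+1}$. For $t\geq0$ we have $\rme^{-t\DC}Y\in Y_t+\fb_i$, with $Y_t\in\fb_{i+1}$ uniformly small. Hence
$$a_{-t}\exp Y=\exp(\rme^{-t\DC}Y)a_{-t}\in\exp(Y_t)B_iA\subset O^+.$$
By Lemma \ref{closure}, $\exp Y\in T^+$. These elements generate $B_{i+1}$ as a semigroup, and the result follows by induction.
\end{proof}

\subsection{Flag finite groups}

\begin{definition}
The group $G$ is {\bf flag finite} if a minimal parabolic subgroup of $\bar G$ has finitely many connected components. Otherwise it is {\bf flag infinite}.
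\end{definition}

Here a parabolic subgroup is the normalizer of a parabolic subalgebra. Fix a Cartan involution $\theta$ of $\fs$ with fixed algebra $\fk$, and a maximal abelian subspace $\fa$ of its $(-1)$-eigenspace. Let $\fm$ be the centralizer of $\fa$ in $\fk$, and let $K, K_\fm\subset\bar G$ be the connected subgroups with Lie algebras $\fk,\fm$. The group $K$ is the direct product of a compact group $K_c$ and a vector group. It contains the center $Z$ of $\bar G$, and $K/Z$ is compact.

The quotient of $\bar G$ by the identity component of a minimal parabolic subgroup is $K/K_\fm$. Thus $G$ is flag finite if and only if $K/K_\fm$ is compact, and then the identity component of every parabolic subgroup is cocompact. This is the case whenever $Z$ is finite.

A simple Lie algebra is {\bf Hermitian} if $\fk$ has nonzero center. We use the following classical result (see \cite{KW} and \cite[Chapter III]{Sa}).

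\begin{proposition}\label{hermitian}
Let $\fs$ be simple and Hermitian. There are a nonzero triple $(X,H,-\theta X)$ with $H\in\fa$, and an element $E_0\in\fm$, such that $X+\theta X+E_0$ spans the center of $\fk$. We have $E_0=0$ if and only if $\fs$ is of tube type, and then the eigenvalues of $\ad H$ are $0,\pm2$. The algebras of tube type are $\fsl(2,\R)$ and, in real rank at least two,
\begin{equation}\label{list}
\mathfrak{sp}(n,\R),\ \mathfrak{su}(n,n),\ \mathfrak{so}^*(4n)\ \ (n\geq2),\qquad \mathfrak{so}(2,n)\ \ (n\geq3),\qquad \mathfrak{e}_{7(-25)}.
\end{equation}
For the algebras in (\ref{list}), the eigenvalue $2$ has multiplicity at least three.
\end{proposition}

\section{The topology of control sets of LCSs}

We treat the two classes of groups separately, and then combine the results.

\subsection{The flag infinite case}

In this subsection $G$ is flag infinite. We begin by choosing the drift.

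\begin{lemma}\label{data}
There are a continuous homomorphism $\chi:K\to\R$, a triple $(X,H,X')$ in $\fs$ with $H\in\fa$ and $X'=-\theta X$, and an inner product on $\fs$ invariant under $\Ad(K)$ and $\theta$, such that:
\begin{enumerate}
\item $|X|=1$, the map $\ad H$ is symmetric with eigenvalues $0,\pm2$, and $J:=X+\theta X$ is central in $\fk$;
\item $d\chi=\frac12\langle J,\cdot\rangle$ on $\fk$, and $\chi(Z)$ is discrete.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $K/K_\fm$ is not compact, the vector group $K/K_cK_\fm$ is nonzero. The subgroup $ZK_\fm$ is a union of components of the centralizer of $\fa$ in $K$, so $K_cZK_\fm$ is closed. The image of $Z$ in the vector group is therefore closed and countable, hence discrete. A nonzero linear functional with integer values on this image defines $\chi$. Its differential vanishes on $[\fk,\fk]+\fm$.

Let $\fs_i$ be a simple ideal such that $d\chi$ is nonzero on $\fk_i=\fk\cap\fs_i$, and let $\kappa$ be the Killing form. Then $d\chi|_{\fk_i}$ is $\kappa$-dual to a nonzero central element of $\fk_i$. By Proposition \ref{hermitian},
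$$d\chi|_{\fk_i}=-c_i\,\kappa(X_i+\theta X_i+E_i,\,\cdot\,),\qquad c_i\neq0,\quad E_i\in\fm.$$
Evaluation at $E_i$ gives $\kappa(E_i,E_i)=0$. So $E_i=0$ and $\fs_i$ is of tube type. Changing the sign of $X_i$ if necessary, we may assume that $c_i>0$.

Take the sum of the triples of these ideals. Use the inner product $-2c_i\kappa(\cdot,\theta\cdot)$ on $\fs_i$, and $-\kappa(\cdot,\theta\cdot)$ on the other simple ideals. Finally, rescale $\chi$ and the inner product by the same constant to get $|X|=1$.
\end{proof}

Fix any data as in Lemma \ref{data}, and write $\fs_j$ for the eigenspaces of $\ad H$. Our drift is
$$\XC_0(g):=Xg-gX.$$
Its derivation $\ad X$ is nilpotent. Let $\fp=\fs_0\oplus\fs_2$, and let $P\subset G$ be the closed connected subgroup with Lie algebra $\fp\oplus\fr$. Put
$$F:=G/P,\qquad q:G\to F,\qquad b:=q(e),\qquad d:=\dim F=\dim\fs_2,$$
where $q$ is the projection. By the Iwasawa decomposition, $K$ is transitive on $F$ and the stabilizer of $b$ is connected, with Lie algebra $\fk\cap\fs_0$. Since $J\perp\fs_0$, we may define
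$$\tau:F\to\R,\qquad\tau(kb):=\chi(k).$$
It satisfies $\tau(\exp(tJ)y)=\tau(y)+t$, because $|J|^2=2$.

An element of $K$ fixes $X$ if and only if it fixes $H$. Indeed, $H=-[X,\theta X]$, and $X$ is the $\fs_2$-component of the central element $J$. Let $K_X$ be this stabilizer. The compact submanifold
$$\bar F:=\Ad(K)X\subset\fs$$
is thus identified with the flag manifold $K/K_X$ of $\fp$. With this identification, $p:F\to\bar F$, $p(kb)=\Ad(k)X$, is a $G$-equivariant covering.

The homomorphism $\chi$ vanishes on the identity component of $K_X$, and $K_X/Z$ is compact, so $\chi(K_X)$ is discrete. It is nonzero because $K/K_X$ is compact. Hence $\chi(K_X)=\ell\Z$ for some $\ell>0$, and $\tau$ induces a submersion $\bar\tau:\bar F\to\R/\ell\Z$.

The manifold $\bar F$ is the Shilov boundary of a tube domain. It carries a well-known invariant causal structure \cite{Ka, HN}, for which $\tau$ is a time function on $F$. All that we need of this is the next lemma. We write $Y_*$ for the vector field induced by $Y\in\fg$ on $F$ or $\bar F$. It vanishes when $Y\in\fr$.

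\begin{lemma}\label{quadratic}
There is $c_0>0$ such that, for all $Y,y\in\bar F\subset\fs$,
$$d\bar\tau(Y_*(y))=\tfrac12|y-Y|^2\qquad\mbox{and}\qquad|Y_*(y)|\leq c_0|y-Y|^2.$$
\end{lemma}

\begin{proof}
The linear forms $Y\mapsto d\tau(Y_*(b))$ and $Y\mapsto\langle\theta X,Y\rangle$ on $\fs=\fk+\fp$ coincide, since both vanish on $\fp$ and both equal $\frac12\langle J,\cdot\rangle$ on $\fk$. The form $d\tau$ is $K$-invariant, so at $y=\Ad(k)X$ we get
$$d\bar\tau(Y_*(y))=\langle\Ad(k)\theta X,Y\rangle=\langle J-y,Y\rangle.$$
If $Y\in\bar F$, then $\langle J,Y\rangle=\langle J,X\rangle=1=|Y|=|y|$, and the equality follows.

By $K$-invariance, it is enough to prove the inequality for $Y=X$. Since $X\in\fp$ and $[X,\fs]\subset\fp$, the field $X_*$ and its linearization vanish at the point $X$. The inequality follows from Taylor's formula and the compactness of $\bar F$.
\end{proof}

Lemma \ref{absorb} applies to $\fp\oplus\fr$ in both time directions, because $\ad X$ is nilpotent and maps this algebra into its radical. By Proposition \ref{setup}, every control set $D$ of an LCS with drift $\XC_0$ and the LARC satisfies
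\begin{equation}\label{saturated}
(\inner D)P=\inner D.
\end{equation}

\begin{theorem}\label{realization}
Let $G$ be flag infinite, and let $V$ be any open subset of $\R^{d-1}$. There is a compact convex neighborhood $\Omega$ of $0$ in $\fg$ with the following property. For every connected component $V_0$ of $V$, the LCS
\begin{equation}\label{system}
\dot g=\XC_0(g)+ug,\qquad u\in\Omega,
\end{equation}
has a control set $D$ with $\inner D\cong V_0\times\R\times P$.
\end{theorem}

\begin{proof}
Let $\bar\Lambda=\bar\tau^{-1}(\ell/2)$, a closed manifold of dimension $d-1$. The map $(t,\sigma)\mapsto\exp(tJ)\sigma$ identifies the collar $(-\ell/2,\ell/2)\times\bar\Lambda$ with $\bar F\setminus\bar\tau^{-1}(0)$. The point $X$ is not in this collar.

Regard $V$ as a subset of an open ball $B\cong\R^{d-1}$ of $\bar\Lambda$, and choose a smooth function $f:\bar\Lambda\to[0,1]$ with $\{f>0\}=V$. For $0<\varepsilon<\ell/2$, define on the collar
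$$\psi^\pm(t,\sigma):=t\mp\varepsilon f(\sigma),\qquad\Gamma^\pm:=\{\psi^\pm=0\},\qquad\Gamma:=\Gamma^+\cup\Gamma^-.$$
The sets $\Gamma^\pm$ are compact hypersurfaces that coincide exactly over $\bar\Lambda\setminus V$. Consider the closed convex cone
$$W:=\{Y\in\fg;\ d\psi^+(Y_*)\geq0\mbox{ on }\Gamma^+\mbox{ and }d\psi^-(Y_*)\geq0\mbox{ on }\Gamma^-\}.$$
Extend the norm of $\fs$ to $\fg$ and set
$$\Omega:=\{u\in\fg;\ X+u\in W,\ |u|\leq2\},\qquad G^*:=(p\circ q)^{-1}(\bar F\setminus\Gamma).$$
We show that, for small $\varepsilon$, the nonempty interiors of the control sets are exactly the components of $G^*$.

\medskip
{\bf Step 1:} If $\varepsilon$ is small, then $(\bar F\setminus\Gamma)+\fr\subset\inner W$.

On the collar, $d\psi^\pm=d\bar\tau\mp\varepsilon\,df$, and $df$ is bounded. By Lemma \ref{quadratic}, we can fix $\varepsilon$ so that
$$d\psi^\pm(Y_*(y))\geq\tfrac14|y-Y|^2\qquad\mbox{for all }Y\in\bar F,\ y\in\Gamma^\pm.$$
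If $Y\notin\Gamma$, this has a positive lower bound on the compact sets $\Gamma^\pm$, so $Y\in\inner W$. Since $W+\fr=W$, the step follows. In particular $X\in\inner W$. Thus $0\in\inner\Omega$, and (\ref{system}) is an LCS satisfying the LARC.

\medskip
{\bf Step 2:} Every point of $G^*$ is in the interior of a control set.

By (\ref{saturated}), it is enough to find one such point in each coset $gP\subset G^*$. We may assume that $\pi(g)\in K$. Then $\Ad(g)X\in p(q(g))+\fr$, so $\Ad(g)X\in\inner W$. Put $g_s=g\exp(-sH)\in gP$. For large $s$,
$$u_s:=\Ad(g_s)X-X=\rme^{-2s}\Ad(g)X-X\in\inner\Omega.$$
The point $g_s$ is an equilibrium for the control $u_s$, because $(X+u_s)g_s=g_sX$.

The control fields span the tangent space. So, for small $t\neq0$, the map sending a constant control to the solution at time $t$ starting from $g_s$ is a submersion at $u_s$. Hence all points near $g_s$ can be reached from $g_s$ and steered to $g_s$, which proves the step.

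\medskip
{\bf Step 3:} The interior of every control set is contained in $G^*$.

For $c\in\ell/2+\ell\Z$, define on all of $F$ the smooth functions
$$\psi^\pm_c(y):=\tau(y)-c\mp\varepsilon f\Big(p\big(\exp((c-\tau(y))J)\,y\big)\Big).$$
They are submersions, since their derivative along $J_*$ is $1$. They agree with $\psi^\pm\circ p$ near their zero sets, and the union of these zero sets is $p^{-1}(\Gamma)$.

Since $X\in\fp$, the map $q$ projects (\ref{system}) to $\dot y=(X+u)_*(y)$, where $X+u\in W$. These fields do not point out of $\{\psi_c^\pm\geq0\}$ along its smooth boundary, so this set is positively invariant. An open set that meets $\{\psi_c^\pm\circ q=0\}$ contains points where $\psi_c^\pm\circ q$ has each sign. The negative ones cannot be reached from the positive ones, so such a set is not the interior of a control set.

\medskip
{\bf Step 4:} The topology of the control sets.

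By Steps 2 and 3, the nonempty interiors of the control sets partition $G^*$ into connected open sets. Hence they are its components (compare \cite[Lemma 3.1]{DR}). The set
$$U:=\{(t,\sigma);\ \sigma\in V_0,\ |t|<\varepsilon f(\sigma)\}\cong V_0\times\R$$
is open and connected, and its boundary lies in $\Gamma$. So it is a component of $\bar F\setminus\Gamma$. It is contained in the contractible set $(-\ell/2,\ell/2)\times B$, over which the bundle $p\circ q$ is trivial. The components of the fiber are diffeomorphic to $P$. Therefore each component of $(p\circ q)^{-1}(U)$ is a component of $G^*$ diffeomorphic to $V_0\times\R\times P$.
\end{proof}

If we ask only for a retraction, the control range can be a cube.

\begin{corollary}\label{cube}
Let $G$ be flag infinite and let $\Delta\subset\R^{d-1}$ be a compact connected polyhedron. For some $m$, there is an LCS with drift $\XC_0$ and $\Omega=[-1,1]^m$ that satisfies the LARC and has a control set whose interior retracts onto a copy of $\Delta$.
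\end{corollary}

\begin{proof}
Apply the previous construction to a connected open neighborhood $V$ of $\Delta$ that retracts onto $\Delta$. The bundle $\pi^{-1}(K)\to\bar F$ has a section over $\{0\}\times B$. Let $\Delta'$ be the image of $\{0\}\times\Delta$ under this section. The component $G^*_1$ of $G^*$ containing $\Delta'$ retracts onto $\Delta'$.

The compact set $\{X\}\cup\Ad(\Delta')X$ lies in $\inner W$. Hence it lies in the interior of a cone generated by finitely many $Y^1,\dots,Y^m\in W$. Each of its elements is a combination of the $Y^j$ with positive coefficients, and after rescaling we may assume that $X=\sum_jY^j$. Then $X+\sum_ju_jY^j\in W$ for all $u\in[-1,1]^m$. Moreover, for $g\in\Delta'$ and large $s$, the vector $\rme^{-2s}\Ad(g)X$ has this form with $u\in(-1,1)^m$.

For the system with control vectors $Y^j$, Step 2 and the connectedness of $\Delta'$ give a control set $D$ with $\Delta'\subset\inner D$. Step 3 gives $\inner D\subset G_1^*$, and we restrict the retraction.
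\end{proof}

The next result is a converse to Theorem \ref{realization}, valid for any control vectors and any control range.

\begin{proposition}\label{converse}
Let $G$ be flag infinite, and let $D$ be a control set with a nonempty interior of an LCS with drift $\XC_0$ satisfying the LARC. Then $\inner D\cong\R\times q^{-1}(V)$ for some connected open subset $V$ of $\Lambda:=\tau^{-1}(0)$.
\end{proposition}

\begin{proof}
For $c,t\geq0$, equation (\ref{sl2}) gives
$$\varphi_{-t}(\exp(-cX'))\in\exp\Big(\frac{-cX'}{1+tc}\Big)P.$$
This set is contained in $O^+$ for large $t$, so $\exp(-cX')\in T^+$ by Lemma \ref{closure}. Since $\exp(sJ)\in\exp(-\tan(s)X')P$ for $|s|<\pi/2$, we obtain $\exp(sJ)\in T^+$ for all $s\geq0$. In the same way, $\exp(-sJ)\in T^-$ for all $s\geq0$.

For $k\in K$ we have $\exp(sJ)kb=k\exp(sJ)b$, and the sets $x(O^\pm\cap G)$ are right $P$-invariant. Hence $x(O^\pm\cap G)$ is also invariant under left translation by $\exp(\pm sJ)$, $s\geq0$. Identify $G$ with $\R\times q^{-1}(\Lambda)$ by $(s,g)\mapsto\exp(sJ)g$. Then $\inner D$ meets each line $\R\times\{g\}$ in an interval, possibly empty, and its projection to the second factor has the form $q^{-1}(V)$.

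A partition of unity gives a smooth section $q^{-1}(V)\to\inner D$. Flowing this section along a complete positive multiple of $\partial_s$ on $\inner D$ gives the diffeomorphism.
\end{proof}

\subsection{The flag finite case}

We need two general lemmas. The first is a variant of the monotone union argument of \cite{Br}.

\begin{lemma}\label{telescope}
Let a Lie group act smoothly on a manifold, and let $U$ be an open subset. Suppose that each of $g_1,g_2,\dots$ is joined to the identity by a continuous path of elements mapping $U$ into $U$. Then $U$ is diffeomorphic to the increasing union of the sets $U_n:=(g_n\cdots g_1)^{-1}U$.
\end{lemma}

\begin{proof}
Let $C\subset U$ be compact. Approximate the path to $g_{n+1}$ by a smooth one, with the same endpoints, that still maps $C$ into $U$. Cutting off its time-dependent vector field, we get a diffeomorphism of $U$ that agrees with $g_{n+1}$ on $C$. It follows that, for each compact subset of $U_n$, some diffeomorphism $U_n\to U_{n+1}$ fixes this subset pointwise.

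Take increasing compact sets $A_n\subset U$ whose interiors cover $U$, and compact sets $B_n\subset U_n$ that cover $\bigcup_nU_n$. Let $\eta_0$ be the identity of $U_0=U$ and let $C_{-1}=\emptyset$. Obtain $\eta_{n+1}:U\to U_{n+1}$ by composing $\eta_n$ with a diffeomorphism $U_n\to U_{n+1}$ that fixes $C_n:=C_{n-1}\cup\eta_n(A_n)\cup B_n$ pointwise. The sequence $(\eta_n)$ is locally eventually constant. Its limit is an injective local diffeomorphism whose image contains every $C_n$.
\end{proof}

\begin{lemma}\label{group}
Let $T$ be a closed subsemigroup of a Lie group, and let $Q\subset T$ be a subgroup. If $T\subset CQ$ for some compact set $C$, then $T$ is a group.
\end{lemma}

\begin{proof}
Every nonempty closed right ideal of $T$ is right $Q$-invariant, so it meets $C$. By compactness and Zorn's lemma there is a minimal one, say $I$. For $y\in I$ and $t\in T$, both $yT$ and $ytT$ are closed right ideals contained in $I$. Hence they are equal. So $tT=T$ and $t^{-1}\in T$.
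\end{proof}

We return to the notation of Section 2.2, with an arbitrary drift. Under a finite semisimple center hypothesis, the next result is contained in \cite[Theorem 3.9]{DS3}.

\begin{proposition}\label{central}
If $G$ is flag finite, then $G^0G^\pm\subset T^\pm$.
\end{proposition}

\begin{proof}
Lemma \ref{absorb} gives $G^+\subset T^+$ and $R^0\subset T^+$. By symmetry, it remains to show that $G^0\subset T^+$.

We first check that $G^0\cap R=R^0$. Since $R=NR^0$, it is enough to consider $\exp Y\in G^0$ with $Y\in\fn$. This element normalizes the Lie algebra of $G^0A$. The nilpotent map $\ad Y=\log\Ad(\exp Y)$ then preserves that algebra. Hence $\DC Y\in\fg^0$, and so $Y\in\fn^0$.

On $\fs$, the map $\DC$ induces $\ad(H_0+E+X)$, where $H_0,E,X$ commute and are hyperbolic, elliptic and nilpotent, respectively. By the above, $G^0/R^0=\bar G^0$, whose Lie algebra $\fc$ is the centralizer of $H_0$. If $X=0$, Lemma \ref{absorb} applies to $\fg^0$ and we are done. Otherwise, the Jacobson--Morozov theorem gives a triple $(X,H,X')$ commuting with $H_0$ and $E$. Let $\fq\subset\fc$ be the sum of the eigenspaces of $\ad H$ with nonnegative eigenvalues, and let $Q_0$ be its connected subgroup.

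The group $Q_0\bar G^+$ is the identity component of the parabolic subgroup defined by $H_0+\delta H$, for small $\delta>0$. By flag finiteness, $\bar G^0/Q_0\cong\bar G^0\bar G^+/Q_0\bar G^+$ is compact. Lemma \ref{absorb} applies to the preimage of $\fq$ in $\fg^0$, since only $E$ acts on its semisimple quotient. Thus the closed semigroup $T':=(T^+\cap G^0)/R^0$ contains $Q_0$, and it is a group by Lemma \ref{group}.

It now suffices to show that $T'$ has interior points. Let $U\subset\bar G^0/Q_0$ be the open orbit of the base point under the subgroup given by the negative eigenspaces of $\ad H$ in $\fc$. As $s\to+\infty$, the maps $\exp(sH)$ contract compact subsets of $U$ to the base point. By (\ref{sl2}),
$$\exp(-tX)\exp(-X')\exp(X)=\exp\Big(\frac{-X'}{1+t}\Big)\exp\big(\log(1+t)H\big)\exp\Big(\frac{X}{1+t}\Big).$$
So $\exp(-tX)y$ tends to the base point, as $t\to+\infty$, for every $y$ in the open set $\exp(-X')\exp(X)U$. The same holds for $\varphi_{-t}(y)=\exp(-tE)\exp(-tX)y$, because $E\in\fq$ is elliptic. If $g\in G^0$ projects to such a point $y$, then $\varphi_{-t}(g)\in O^+$ for large $t$. By Lemma \ref{closure}, $g\in T^+$.
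\end{proof}

Common multiples in a semigroup and the contraction of an invariant control set are used in \cite{SS} to compute homotopy groups. The next proof uses both ideas, together with an enlargement along the nilradical.

\begin{theorem}\label{rigid}
Let $G$ be flag finite, and let $D$ be a control set with a nonempty interior of an LCS on $G$ satisfying the LARC. Then $\inner D\cong L\times\R^n$ for some $n\geq0$ and some closed connected subgroup $L$ containing $G^0$.
\end{theorem}

\begin{proof}
Let $P^+$ be the group $G^0G^+A$. By Proposition \ref{central}, $O^+=SP^+$. Put $M_0:=N^0N^+$ and define recursively
$$O_i:=O^+M_i,\qquad T_i:=\{y\in N;\ O_iy\subset O_i\},\qquad M_{i+1}:=\mbox{the group generated by }T_i.$$
By induction, $P^+$ normalizes $M_i$ and $T_i$, and $M_i\subset T_i$. Thus $T_i=T_i^-M_0$, where $T_i^-:=T_i\cap N^-$. The flow $\varphi_t$ joins each point of $T_i^-$ to $e$ inside $T_i^-$. So $M_{i+1}$ is path connected, and hence it is a connected Lie subgroup.

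The sequence $M_i$ stabilizes at a group $M=M_r$. Put
$$Q:=P^+M,\qquad\tO^+:=O_r=SQ.$$
Then $T_r=M$. The set $\tO^-$ is constructed from $O^-$ in the same way.

\medskip
{\bf Step 1:} $\inner D\cong\tO^+\cap\tO^-\cap G$.

In a subsemigroup of a nilpotent group, any two elements have a common right multiple \cite{NT}. Hence $M_{i+1}=T_iT_i^{-1}$, and
$$O_{i+1}=O_iT_i^{-1}=O_i(T_i^-)^{-1}.$$
Let $U=O_i\cap O^-\cap G$. Since $O^-N^-=O^-$, we have $UT_i^-\subset U$ and $U(T_i^-)^{-1}=O_{i+1}\cap O^-\cap G$. Countably many of the sets $Uy^{-1}$, $y\in T_i^-$, cover the latter set. Taking common right multiples, we write it as the increasing union of sets $U(y_1\cdots y_n)^{-1}$ with $y_j\in T_i^-$. By Lemma \ref{telescope}, applied to right translations, it is diffeomorphic to $U$.

Therefore $\inner D\cong\tO^+\cap O^-\cap G$. Since $\tO^+N^+=\tO^+$, the same argument replaces $O^-$ by $\tO^-$.

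\medskip
{\bf Step 2:} Call a subset of $\hG$ {\it bounded} if it is contained in $CM$ for some compact set $C$. Then $\tO^+\cap N$ is bounded.

Let $N=N_1\supset N_2\supset\cdots$ be the lower central series. The groups $N_jM$ contain the maximal torus of $N$, which lies in $N^0$. So they are closed, and each $N_jM/N_{j+1}M$ is a vector group. It follows that an element of $N$ whose positive powers are bounded belongs to $M$.

By Lemma \ref{closure}, the set
$$L^+:=\{y\in\hG;\ O^+y\subset\tO^+\}=\{y\in\hG;\ Ay\subset\cl\tO^+\}$$
is closed, and $Q\subset L^+\subset\tO^+$. We make two observations.

\smallskip
(a) {\it If $y\in L^+$ and $L^+\cap My$ is bounded, then $\tO^+y\subset\tO^+$.}

We have $O_0y\subset\tO^+$. Suppose that $O_iy\subset\tO^+$. Then $T_iy\subset L^+\cap My$, so the semigroup $y^{-1}T_iy\subset N$ is bounded and lies in $M$. Thus $y^{-1}M_{i+1}y\subset M$, and $O_{i+1}y\subset O^+yM\subset\tO^+$. This proves (a) by induction.

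\smallskip
(b) {\it If $y_n\in\tO^+\cap N$ and $y_nM\to\infty$ in $N/M$, then along a subsequence $\varphi_{t_n}(y_n)M\to zM$, for some $t_n\to+\infty$ and some $z\in(L^+\cap N)\setminus M$.}

Since $N=N^-M$, every point of $N/M$ flows to the base point. Let $t_n$ be the first time at which $\varphi_t(y_n)M$ enters a fixed compact neighborhood of the base point. Then $t_n\to+\infty$, and a subsequence of the entry points converges to a boundary point $zM\neq M$. For fixed $s$ and large $n$,
$$a_s\varphi_{t_n}(y_n)M=a_{s+t_n}y_na_{-t_n}M\subset\tO^+.$$
Hence $z\in L^+$, which proves (b).

\smallskip
By (b), it is enough to show that $L^+\cap N=M$. If this fails, let $j$ be the largest index for which there is $y\in(L^+\cap N_jM)\setminus M$. Then $My\subset yN_{j+1}M$. If $L^+\cap My$ were unbounded, we could apply (b) to a sequence in this set. Since $\varphi_t(y)N_{j+1}M\to N_{j+1}M$, the resulting $z$ would lie in $N_{j+1}M$, against the choice of $j$. So (a) applies and gives $y\in T_r=M$, a contradiction.

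\medskip
{\bf Step 3:} $\tO^+\subset CQ$ for some compact set $C$, and $\tO^+\cap yN$ is bounded for each $y\in\tO^+$.

The group $P^+N$ contains $R$. So $F_1:=\hG/P^+N$ is the quotient of $\bar G$ by the identity component of a parabolic subgroup. By flag finiteness, it is a finite normal covering of a flag manifold. The deck transformations commute with $\hG$. Let $o\in F_1$ be the base point. We claim that
\begin{equation}\label{return}
o\in S\xi\qquad\mbox{for every }\xi\in\cl(So).
\end{equation}
The open Bruhat cell is dense. Hence the open set $S\xi$ meets $G^-\gamma o$ for some deck transformation $\gamma$. Applying $a_t$ with $t\to+\infty$, we get $\gamma o\in\cl(S\xi)$. As $A$ fixes $\gamma o$, Lemma \ref{closure} gives $\gamma o\in S\xi\subset So$. Therefore $\gamma^{k+1}o\in S\gamma^ko$ for all $k$. Since $\gamma$ has finite order, $o\in S\gamma o\subset S\xi$, which proves (\ref{return}).

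The sets $B^{-1}o$, with $B$ open and relatively compact in $S$, thus form an open cover of the compact set $\cl(So)$. So there is a compact set $C_1\subset S$ such that each $y\in\tO^+$ admits $s\in C_1$ and $h\in P^+$ with $sy\in Nh$. For these elements,
$$s(\tO^+\cap yN)\subset\tO^+\cap Nh=(\tO^+\cap N)h.$$
Since $h$ normalizes $M$, both assertions follow from Step 2.

\medskip
{\bf Step 4:} $L^+$ is a group, $\tO^+L^+=\tO^+\subset G^-L^+$, and $\tO^+/L^+$ is diffeomorphic to a Euclidean space.

By Step 3 and (a), $L^+=\{y;\ \tO^+y\subset\tO^+\}$. It is a closed semigroup with $Q\subset L^+\subset CQ$, so it is a group by Lemma \ref{group}.

Let $g\in\tO^+$. For large $t$, write $a_tg=c_th_t$ with $c_t\in C$ and $h_t\in Q$. For fixed $s$ and large $t$ we have $a_sc_t=a_{s+t}gh_t^{-1}\in\tO^+$. So every limit point of $c_t$ lies in $L^+$, and $a_tgL^+\to L^+$ in $\hG/L^+$. The orbit $G^-L^+/L^+$ is open and $A$-invariant, and hence $g\in G^-L^+$.

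Fix $t>0$ with $a_t\in S$. This element is joined to $e$ by a path in $x^{-1}S_\Sigma x$, whose elements map $\tO^+/L^+$ into itself. By Lemma \ref{telescope},
$$\tO^+/L^+\cong\bigcup_na_{-nt}\big(\tO^+/L^+\big)=G^-L^+/L^+\cong G^-/(G^-\cap L^+).$$
The group $G^-\cap L^+$ is connected, since it is invariant under the contracting flow. As $G^-$ is simply connected and nilpotent, the quotient is a Euclidean space.

\medskip
{\bf Step 5:} The product structure.

Define $L^-$ from $\tO^-$ in the same way, and put $L=L^+\cap L^-\cap G$. Since $L^\pm\supset G^0G^\pm A$, the map
$$\Phi:G\to\hG/L^+\times\hG/L^-,\qquad\Phi(g)=(gL^+,gL^-),$$
is a principal $L$-bundle over an open $\hG$-orbit.

This orbit contains $\tO^+/L^+\times\tO^-/L^-$. Indeed, a point of the product has the form $(s_1L^+,s_2^{-1}L^-)$ with $s_1,s_2\in S$. By Step 4, $s_2s_1L^+=vL^+$ for some $v\in G^-\subset L^-$. So the point equals $s_2^{-1}v\,(L^+,L^-)$.

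Consequently, $\tO^+\cap\tO^-\cap G$ is a principal $L$-bundle over a Euclidean space, and such a bundle is trivial. By Step 1, $\inner D\cong L\times\R^n$. The group $L$ is connected because $\inner D$ is.
\end{proof}

\subsection{The dichotomy}

Let us say that $G$ is {\bf rigid} if, for every LCS on $G$ satisfying the LARC, every nonempty interior of a control set is diffeomorphic to a Lie group.

\begin{theorem}\label{dichotomy}
For a connected Lie group $G$, the following are equivalent:
\begin{enumerate}
\item $G$ is flag finite;
\item $G^k$ is rigid for every $k\geq1$;
\item every LCS on $G$ that satisfies the LARC, has $\fg^0=\fg$ and admits a control set with a nonempty interior is controllable.
\end{enumerate}
If these conditions fail, then for every $k\geq1$ and every connected open set $V\subset\R^{k-1}$, some LCS on $G^k$ satisfying the LARC has a control set whose interior is diffeomorphic to the product of $V$ and a connected Lie group. If $\fs$ has no ideal isomorphic to $\fsl(2,\R)$, the three conditions are also equivalent to the rigidity of $G$ itself.
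\end{theorem}

\begin{proof}
Products of flag finite groups are flag finite. So 1 implies 2 by Theorem \ref{rigid}, and 1 implies 3 by Propositions \ref{setup} and \ref{central}.

Let $G$ be flag infinite. The system (\ref{system}) satisfies the hypotheses in 3. It is not controllable, because $G^*\neq G$, so 3 fails. After normalization, the sum of $k$ copies of the data of Lemma \ref{data} gives such data for $G^k$, with $d$ replaced by $kd$. Theorem \ref{realization}, applied to $V\times\R^{kd-k}$, gives a control set with
$$\inner D\cong V\times\R^{kd-k+1}\times P^k.$$
If $V$ is the plane minus two points, then $\pi_1(\inner D)$ is not abelian, so $\inner D$ is not diffeomorphic to a Lie group. Thus 2 fails.

If $\fs$ has no ideal $\fsl(2,\R)$, then $d\geq3$ by Proposition \ref{hermitian}. Theorem \ref{realization}, applied to $V\times\R^{d-3}$ with the same $V$, then shows that $G$ is not rigid.
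\end{proof}

\begin{corollary}\label{simple}
A connected Lie group $G$ with simple Lie algebra fails to be rigid if and only if its center is infinite and $\fg$ is one of the algebras in (\ref{list}).
\end{corollary}

\begin{proof}
If $G$ is flag infinite, its center is infinite, and $\fg$ is of tube type by the proof of Lemma \ref{data}. Conversely, suppose that both conditions hold. Then $K=K_c\times\R$. By Proposition \ref{hermitian}, the center of $\fk$ is orthogonal to $\fm$. So $K_\fm\subset K_c$, and $G$ is flag infinite. In view of Theorem \ref{dichotomy}, it remains to show that $\tSL$ is rigid. We use Lemma \ref{absorb} in three cases.

If $\DC$ is elliptic or zero, then $\inner D=G$. If $\DC$ is nilpotent and nonzero, then $\inner D$ is right invariant under a connected Borel subgroup $B$. It is the preimage of an interval of $G/B\cong\R$, so $\inner D\cong\R^3$.

If $\DC$ is hyperbolic and nonzero, the connected sets $O^\pm\cap G$ are the preimages of intervals $I^\pm$ of $G/G^0G^\pm$. Identify both quotients with the universal cover $\R$ of the projective line $\R/\pi\Z$. The resulting map $G\to\R^2$ is a principal $\R$-bundle over the strip $\{y_1<y_2<y_1+\pi\}$. The intersection of this strip with $I^+\times I^-$ is convex, so again $\inner D\cong\R^3$.
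\end{proof}

\section{LCSs on $\tSL^k$ and on the conformal groups}

In this section we list the interiors that occur with the drift $\XC_0$ on two families of groups. All systems are assumed to satisfy the LARC.

\begin{example} {\it Prescribed homotopy type on a contractible group}

Let $G=\tSL^k\cong\R^{3k}$, and use the same triple in each factor. Then $P\cong\R^{2k}$ and $F=\R^k$. In angular coordinates,
$$X_*=\sum_{i=1}^k(1-\cos y_i)\,\partial_i\qquad\mbox{and}\qquad\tau(y)=\frac{y_1+\dots+y_k}{2k}.$$
The fields of Lemma \ref{quadratic} are the translates of $X_*$. The bundle $q$ is trivial and $\Lambda\cong\R^{k-1}$. By Theorem \ref{realization} and Proposition \ref{converse}, the nonempty interiors of control sets of LCSs with drift $\XC_0$ are, up to diffeomorphism, exactly the manifolds
$$V\times\R^{2k+1},\qquad V\subset\R^{k-1}\mbox{ open and connected}.$$

A connected countable CW complex of dimension $n$ is homotopy equivalent to a locally finite polyhedron of the same dimension, and hence to an open subset of $\R^{2n+1}$. So it is homotopy equivalent to the interior of a control set on $\tSL^{2n+2}$. With $n=2$, every countable group is the fundamental group of such an interior on $\tSL^6$. Since $V$ need not be connected in Theorem \ref{realization}, a single LCS on this group realizes all finitely presented groups at once.
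\end{example}

\begin{example} {\it Prescribed topology on a simple group}

Let $G$ be the universal cover of $\mathrm{SO}_0(2,n)$, with $n\geq3$. Then $K=\R\times\mathrm{Spin}(n)$, the manifold $F=\R\times S^{n-1}$ is the Einstein universe, and $P\cong\mathrm{Spin}(n-1)\times\R^{2n}$. The bundle $q$ is trivial over every proper open subset of $\Lambda=S^{n-1}$.

By the same two results, the interiors that occur with the drift $\XC_0$ are, up to diffeomorphism, $G$ itself and the manifolds
$$V\times\mathrm{Spin}(n-1)\times\R^{2n+1},\qquad V\subset\R^{n-1}\mbox{ open and connected}.$$
The first case is obtained by taking $f=0$ in the proof of Theorem \ref{realization}. For $n=3$ and $V=\R^2\setminus\Z^2$, we get a control set on a ten-dimensional simple group whose interior has infinitely generated first homology.
\end{example}

\begin{remark}
In both examples, the system (\ref{system}) induces a controllable LCS on the adjoint group, by Theorem \ref{dichotomy}. So the Lie algebra data of a system do not determine whether this phenomenon occurs.
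\end{remark}

\begin{remark}
Two questions are not settled here. Our constructions use control vectors that span $\fg$, and we do not know which topologies occur with a single input on a flag infinite group. Also, suppose that $G$ is flag infinite and every choice in Lemma \ref{data} gives $d\leq2$. Then $G^3$ is not rigid, but we have decided the rigidity of $G$ itself only for $G=\tSL$.
\end{remark}

\end{document}
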